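# Monotonic Improvement for Deterministic Policies from One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the Wasserstein payoff bound and monotonic improvement guarantee of Saleh, Ghaffari, Bretl, and West. We subtract from the expected value function a multiple of the distance between the state distributions of the two policies. The resulting potential satisfies a one-step inequality whose discounted sum is the payoff bound. The argument needs no estimate on discounted visitation frequencies and no separate advantage decomposition lemma. It recovers the original constants, for stochastic and deterministic policies, under either of the two stability conditions of the original work.

---

A policy improvement guarantee is usually assembled from three ingredients: an exact formula for the change in payoff, a bound on the change in discounted visitation frequencies, and a regularity estimate for the advantage. Kakade and Langford [4] and Schulman et al. [10] follow this pattern in total variation. That distance is maximal between distinct deterministic actions, which motivates the use of the Wasserstein distance in continuous control.

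For Lipschitz Markov decision processes, Pirotta et al. [8] bounded the Wasserstein distance between visitation frequencies, and Asadi et al. [2] bounded multi-step errors by iterating a one-step recursion. Saleh et al. [9] obtained a payoff lower bound with two quadratic penalties, which is the basis of Truly Deterministic Policy Optimization (TDPO). Their derivation combines the advantage decomposition lemma with three further lemmas and four theorems, and is then modified to accommodate a second stability condition. The closest later work we know is by Metelli [5]. Under different Lipschitz assumptions, it bounds the distance between visitation frequencies through a resolvent identity and obtains averages over states in place of suprema. It also keeps the three-ingredient pattern.

We replace the first two ingredients by a single one-step inequality. Telescoping a value function along another policy's trajectory is standard [4, 6, 10]. Adding a distance term that pays for future errors is the storage-function idea of control theory [1, 11]; see [7] for another link between value functions and incremental stability. The mixture distributions in the penalty and the closing arithmetic–geometric mean step are due to [9]. Our part is to combine these ideas so that the intermediate estimates are no longer needed.

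The contributions of this work are: (1) we prove the main guarantee of [9] (Theorems B.7 and 2.1 there) from one elementary lemma and one telescoping sum; (2) we treat both of its stability conditions as instances of the same recursion; (3) we show that an intermediate bound in [9], which the main guarantee does not need, is false as stated. Theorem numbers for [9] refer to the May 2022 arXiv version.

## 1 Background

**MDP preliminaries.** We consider a Markov decision process $(\mathcal S,\mathcal A,P,R,\mu,\gamma)$ with rewards in $[0,R_{\max}]$ and discount $\gamma\in[0,1)$. The state space $\mathcal S\subseteq\mathbb R^n$ is convex with non-empty interior, and $\mathcal A\subseteq\mathbb R^m$. A policy assigns an action distribution $\pi(s)$ to each state; deterministic policies assign point masses. We write $\mathbb P(\zeta,\pi)$ for the law of the next state when the current state has law $\zeta$. The value functions are $V^\pi$ and $Q^\pi$, and the payoff is $\eta_\pi=\mathbb E_{s\sim\mu}V^\pi(s)$.

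**Probabilistic notation.** We write $\langle\zeta,h\rangle=\int h\,d\zeta$. The Wasserstein distance $W(\zeta,\zeta')$ is the infimum of $\mathbb E\|X-X'\|$ over couplings of $\zeta$ and $\zeta'$. We use only its triangle inequality and the bound

$$|\langle\zeta-\zeta',h\rangle|\le \operatorname{Lip}(h)\,W(\zeta,\zeta')\tag{1}$$

for bounded Lipschitz $h$, which follows by taking expectations under any coupling.

**Policy comparison preliminaries.** Fix a current policy $\pi_1$ and a candidate $\pi_2$. Put $V=V^{\pi_1}$ and $Q=Q^{\pi_1}$. The advantage of $\pi_2$ is the bounded function

$$f(s):=A^{\pi_1}(s,\pi_2)=\langle\pi_2(s)-\pi_1(s),\,Q(s,\cdot)\rangle .$$

Let $\mu_t$ and $\nu_t$ be the state laws at time $t$ under $\pi_1$ and $\pi_2$, with $\mu_0=\nu_0=\mu$. Set

$$d_t=W(\mu_t,\nu_t),\qquad \rho_\mu^{\pi_1}=(1-\gamma)\sum_{t\ge0}\gamma^t\mu_t .$$

The penalties of [9] are built from

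$$w=\sup_s W(\pi_1(s),\pi_2(s)),\qquad D_s(x)=W\!\left(\frac{\pi_2(x)+\pi_1(s)}2,\ \frac{\pi_2(s)+\pi_1(x)}2\right),$$

where the averages are mixtures. The function $D_s$ vanishes at $s$ and typically has a corner there. As in the proof in [9], its gradient is understood through coordinate difference quotients. At interior states we define

$$G_j(s)=\liminf_{h\downarrow0}\frac{D_s(s+he_j)}h,\qquad G(s)=\big\|(G_1(s),\dots,G_n(s))\big\|,\qquad g=\sup_sG(s).$$

Thus $G(s)^2$ is the term $\mathcal L_{G^2}(\pi_1,\pi_2;s)$ of [9]. We take $w$ and $g$ to be finite, since otherwise the penalty is infinite and there is nothing to prove.

## 2 Monotonic Policy Improvement Guarantee

We make two assumptions.

**Regularity.** The functions $f$ and $Q(\cdot,a)$ are continuous on $\mathcal S$ and differentiable in its interior. For all $s,a,b$,

$$|Q(s,a)-Q(s,b)|\le L_Q\|a-b\|,\qquad \|\nabla_sQ(s,a)-\nabla_sQ(s,b)\|\le M_Q\|a-b\|.\tag{2}$$

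**Drift.** There are $p,q\ge0$ with $\gamma p<1$ such that

$$d_{t+1}\le p\,d_t+q\,w\qquad\text{for all }t\ge0.\tag{3}$$

The regularity assumption is that of [9], whose constants $\sup_s\operatorname{Lip}(Q;a)$ and $\sup_s\|\operatorname{Lip}(\nabla_sQ;a)\|_2$ serve as $L_Q$ and $M_Q$. Differentiability and convexity are implicit there, since $\sup_s\|\nabla f(s)\|$ is used as a Lipschitz constant for $f$.

The drift assumption follows from either stability condition of [9]. Indeed, the triangle inequality gives

$$d_{t+1}\le W\big(\mathbb P(\mu_t,\pi_1),\mathbb P(\mu_t,\pi_2)\big)+W\big(\mathbb P(\mu_t,\pi_2),\mathbb P(\nu_t,\pi_2)\big).$$

- *Uniform condition.* The hypotheses of [9] bound the two terms by $L_\pi w$ and $L_\mu d_t$, with $\gamma L_\mu<1$. This is (3) with $(p,q)=(L_\mu,L_\pi)$.
- *Dynamics stability condition.* The two terms are at most $\hat L_tw$ and $\tilde L_td_t$, and the sequence $c_0=0$, $c_{t+1}=\hat L_t+\tilde L_tc_t$ is assumed bounded by $C_L$. Then $d_t\le c_tw\le C_Lw$, which is (3) with $(p,q)=(0,C_L)$.

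**Theorem 2.1.** *Assume regularity and drift. For any $\alpha\neq0$, define*

$$\kappa=\frac{\gamma q}{(1-\gamma)(1-\gamma p)},\qquad C_1=\alpha^2\kappa L_Q,\qquad C_2=\kappa M_Q+\alpha^{-2}\kappa L_Q .$$

*Then*

$$\eta_{\pi_2}\ \ge\ \mathcal L^{\sup}_{\pi_1}(\pi_2):=\eta_{\pi_1}+\frac1{1-\gamma}\,\mathbb E_{s\sim\rho_\mu^{\pi_1}}\big[A^{\pi_1}(s,\pi_2)\big]-C_1g^2-C_2w^2 .$$

These are the coefficients of [9] under both conditions, with $C_1'=2\kappa L_Q$ and $C_2'=\kappa M_Q$ in its notation (see Appendix A.1). The proof is in Section 3. Monotonicity follows by the usual minorization–maximization argument [3].

**Theorem 2.2.** *Suppose that the assumptions hold for every pair of policies in a class $\Pi$, with constants that may depend on the first policy of the pair. If $\pi_1\in\Pi$ and each $\pi_{k+1}$ maximizes $\mathcal L^{\sup}_{\pi_k}$ over $\Pi$, then the payoffs $\eta_{\pi_k}$ are non-decreasing.*

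*Proof.* When the two policies coincide, $f$, $w$, and $g$ vanish. Hence

$$\eta_{\pi_{k+1}}\ge\mathcal L^{\sup}_{\pi_k}(\pi_{k+1})\ge\mathcal L^{\sup}_{\pi_k}(\pi_k)=\eta_{\pi_k}.\qquad\square$$

## 3 Proofs and Derivations

### 3.1 Bounding the Slope of the Advantage

**Lemma 3.1.** *The advantage $f$ is Lipschitz with constant $\ell:=2L_Qg+M_Qw$.*

*Proof.* Fix an interior state $s$ and freeze both action distributions there:

$$\phi(x):=\langle\pi_2(s)-\pi_1(s),\,Q(x,\cdot)\rangle=\mathbb E\big[Q(x,a_2)-Q(x,a_1)\big].$$

Here $(a_1,a_2)$ is any coupling of $\pi_1(s)$ and $\pi_2(s)$ with finite mean distance. By (2), the gradient of the integrand has norm at most $M_Q\|a_2-a_1\|$, so we may differentiate under the expectation. Taking the infimum over couplings gives $\|\nabla\phi(s)\|\le M_Qw$.

The difference $f(x)-\phi(x)$ is twice the difference of the means of $Q(x,\cdot)$ under the two mixtures that define $D_s(x)$. So (1) gives

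$$|f(x)-\phi(x)|\le2L_QD_s(x).$$

Both sides vanish at $x=s$. Taking $x=s+he_j$, dividing by $h$, and letting $h\downarrow0$ yields $|\partial_j(f-\phi)(s)|\le2L_QG_j(s)$. Therefore $\|\nabla f(s)\|\le2L_QG(s)+M_Qw\le\ell$, and the mean value theorem on the convex set $\mathcal S$ finishes the proof. $\square$

### 3.2 The Payoff Bound

*Proof of Theorem 2.1.* Let $r_t$ be the expected reward of $\pi_2$ at time $t$. Since $Q(s,a)=R(s,a)+\gamma\langle P(s,a),V\rangle$, we have

$$\langle\nu_t,f\rangle=r_t+\gamma\langle\nu_{t+1},V\rangle-\langle\nu_t,V\rangle .$$

Each $d_t$ is finite by (3). Define the potential

$$\Phi_t:=\langle\nu_t,V\rangle-\lambda d_t,\qquad \lambda:=\frac{\ell}{1-\gamma p}.$$

Using first (3), and then (1) with Lemma 3.1, we get

$$\begin{aligned}
r_t+\gamma\Phi_{t+1}-\Phi_t&=\langle\nu_t,f\rangle+\lambda(d_t-\gamma d_{t+1})\\
&\ge\langle\nu_t,f\rangle+\ell d_t-\lambda\gamma qw\\
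&\ge\langle\mu_t,f\rangle-\lambda\gamma qw .
\end{aligned}\tag{4}$$

Multiply by $\gamma^t$ and sum over $t<T$. The left side telescopes to $\sum_{t<T}\gamma^tr_t+\gamma^T\Phi_T-\Phi_0$. Here $\Phi_0=\eta_{\pi_1}$, and $\Phi_T\le R_{\max}/(1-\gamma)$ because $d_T\ge0$. Letting $T\to\infty$ and using $\lambda\gamma q/(1-\gamma)=\kappa\ell$ gives

$$\eta_{\pi_2}-\eta_{\pi_1}\ \ge\ \frac{\langle\rho_\mu^{\pi_1},f\rangle}{1-\gamma}-\kappa\ell w .\tag{5}$$

Finally, $2gw\le\alpha^2g^2+\alpha^{-2}w^2$, so

$$\kappa\ell w=2\kappa L_Q\,gw+\kappa M_Q\,w^2\le C_1g^2+C_2w^2.\qquad\square$$

## 4 Discussion

We derived the TDPO improvement guarantee from the one-step inequality (4). Evaluating the advantage at the old state law instead of the new one costs at most $\ell d_t$, and the weight $\lambda$ is chosen so that the potential pays exactly this cost. This removes the multi-step distance bound, the convexity lemma for $W$, and the comparison of visitation frequencies, whether by series [9] or by resolvent [5]. The visitation frequency of $\pi_2$ never appears. The distance term has the favorable sign at time $T$, so we also need no estimate of its growth. Only the two state sequences started from $\mu$ enter the drift assumption.

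The appendix is not needed for the proof; it compares our statement with the details of [9]. The separate result of [9] on its gradient estimator is outside our scope.

## A Appendix

### A.1 On the Constants

Under dynamics stability, [9] replaces $L_\mu$ by a number $\bar L_\mu$ defined through $C_L=L_\pi/(1-\gamma\bar L_\mu)$. This gives $\kappa=\gamma C_L/(1-\gamma)$, which is our value for $(p,q)=(0,C_L)$.

The recursion in Section 2 has the solution

$$c_t=\sum_{k=1}^t\hat L_{k-1}\prod_{i=k}^{t-1}\tilde L_i,$$

which agrees with the first definition of this quantity in [9]. A re-indexed formula there, presented as equivalent, starts the product at $i=k+1$. If that formula is taken literally, our drift assumption still holds, with $q=\max(1,L_\mu)\,C_L$, because $\tilde L_k\le L_\mu$.

The display in Theorem B.7 of [9] omits the term $\eta_{\pi_1}$, which is present in its main text. We proved the version that includes it. This is the stronger one, since $\eta_{\pi_1}\ge0$.

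### A.2 On the Placement of the Supremum

Inequality (5) contains the product of suprema $wg$. Theorem B.6 of [9] states the same inequality with the smaller quantity $\sup_s\big[W(\pi_1(s),\pi_2(s))\,G(s)\big]$ in its place. The final guarantee does not need this refinement, and the following example shows that it fails.

Let $\mathcal S=[0,\infty)$, $\mathcal A=[0,1]$, $R(s,a)=1-a$, and $\gamma\in(0,1)$. Let the next state equal the action. For $\varepsilon>0$, take the deterministic policies

$$\pi_1\equiv0,\qquad \pi_2(s)=u(s):=\tanh\!\big(\sqrt{\varepsilon^2+\varepsilon s}-\varepsilon\big).$$

Then $u(0)=0$, $0\le u'\le\frac12$, and $uu'\le\varepsilon/2$. Both stability conditions hold for these policies, with $L_\pi=1$ and $L_\mu=\frac12$. Also $Q(s,a)=(1-\gamma)^{-1}-a$, so $L_Q=1$, $M_Q=0$, and $f=-u$. Since $D_s(x)\le|u(x)-u(s)|/2$, the refined penalty is at most $\kappa\varepsilon/2$, with $\kappa$ independent of $\varepsilon$.

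Start at the state $s_0$ with $u(s_0)=\frac12$. The trajectory of $\pi_1$ is $s_0,0,0,\dots$, so the advantage term in (5) equals $-\frac12$. The trajectory of $\pi_2$ begins $s_0,\frac12$, so

$$\eta_{\pi_2}-\eta_{\pi_1}\le-\tfrac12-\gamma u(\tfrac12).$$

The refined inequality would force $\gamma u(\frac12)\le\kappa\varepsilon/2$. This fails for small $\varepsilon$, because $u(\frac12)\sim\sqrt{\varepsilon/2}$.
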